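# Lower Bounds for Centered Thompson Sampling under a Semiparametric Reward Model

Claude

*Autonomous unpublished manuscript*

## Abstract

Kim and Paik (2019) made Thompson sampling (TS) robust to an unknown, time-varying baseline reward by centering the contexts. Their regret and estimation bounds have the same order as those for linear models. We show that centering nevertheless has a polynomial cost, already on the ordinary $N$-armed bandit. With fixed orthogonal contexts and no baseline at all, linear TS has regret $\tilde O(\sqrt{NT})$, whereas centered TS has worst-case regret $\tilde\Omega(N^{3/4}\sqrt T)$ for every value of its exploration parameter. For general contexts, no tuning improves the $d^{3/2}\sqrt T$ bound beyond logarithmic factors. Finally, at polynomial horizons the estimation bound of Kim and Paik is optimal up to a constant on every well-conditioned fixed arm set, among all estimators.

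**Keywords:** Contextual multi-armed bandit · Thompson sampling · Semiparametric model · Lower bound

## 1 Introduction

In a multi-armed bandit (MAB) problem, a learner repeatedly pulls one of several arms and sees only the reward of that arm. A news site, for example, displays one article per visit and records whether it is clicked. The general willingness of visitors to click changes over time, so articles displayed at different times cannot be compared directly.

The semiparametric reward model of Greenewald et al. (2017) and Krishnamurthy et al. (2018) describes this by adding an arbitrary baseline, common to all arms, to a linear reward. Kim and Paik (2019) adapted Thompson sampling (TS) to this model by subtracting from each context its mean under the current action probabilities. We call their method *centered TS*. Its guarantees match the worst-case guarantees of linear TS, which suggests that the robustness is free.

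In this paper, we show that it is not. When the contexts are orthogonal, linear TS estimates each arm from that arm's own rewards. Centered TS rates each arm against the arms it was randomized with. TS favors overrated arms, so a leading arm gains rating by being compared with them, and is then played more often. With many arms, this feedback can shut out the best arm.

Our contributions are as follows.

- For $N$ fixed orthogonal contexts, we prove that centered TS fails unless its exploration parameter is at least $N^{1/4}$, up to logarithms. Every tuning therefore has worst-case regret $\tilde\Omega(N^{3/4}\sqrt T)$, which is polynomially worse than linear TS.
- For changing contexts, we determine the regret of optimally tuned centered TS up to logarithms, for every number of arms.
- We prove that no estimator can remove a factor $\sqrt{d\log d}$ from the centered confidence width. This holds for every fixed arm set of affine dimension $d$, even when the policy is known and the baseline is deterministic.

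## 2 Preliminaries

At time $t\le T$, arm $i\le N$ has a context $b_i(t)\in\mathbb R^d$. The learner pulls arm $a(t)$ and observes $r_{a(t)}(t)$. In the linear model the mean reward is $b_i(t)^\top\mu$, and the regret is
$$R(T)=\sum_{t=1}^T\Big(\max_i b_i(t)^\top\mu-b_{a(t)}(t)^\top\mu\Big).$$
We write $\|x\|_M=\sqrt{x^\top Mx}$ and $\mathbf e_i$ for the unit vectors. The standard normal distribution function is $\Phi$, and $\bar\Phi=1-\Phi$. The letters $c,C$ denote positive absolute constants that may change between lines.

Linear TS samples a parameter from a Gaussian distribution around the ridge estimate and pulls the best arm for the sample. Agrawal and Goyal (2013) proved a regret bound of $\tilde O(d^{3/2}\sqrt T)$. If every context is a multiple of some $\mathbf e_i$, the problem is an ordinary MAB. The Gram matrix is then diagonal, and the concentration steps of their proof apply to each coordinate separately. With a logarithmic exploration parameter, this gives
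$$R(T)=\tilde O(\sqrt{dT}).\tag{1}$$

## 3 Semiparametric contextual MAB

### 3.1 Reward model and centered TS

Let $\mathcal F_{t-1}$ contain the history and the contexts at time $t$. The model is
$$r_i(t)=\nu(t)+b_i(t)^\top\mu+\eta_i(t),\qquad \|b_i(t)\|_2,\ \|\mu\|_2,\ |\nu(t)|\le1.\tag{2}$$
The baseline $\nu(t)$ is determined by $\mathcal F_{t-1}$. The errors are $R$-sub-Gaussian given $\mathcal F_{t-1}$ and $a(t)$. All our examples have $R\le1$.

A policy pulls arm $i$ with conditional probability $\pi_i(t)$. Put $\bar b(t)=\sum_i\pi_i(t)b_i(t)$ and $X_t=b_{a(t)}(t)-\bar b(t)$, and define
$$B(t)=I+\sum_{k<t}\big(X_kX_k^\top+\mathbb E[X_kX_k^\top\mid\mathcal F_{k-1}]\big),\qquad y(t)=2\sum_{k<t}X_kr_{a(k)}(k).$$
Centered TS computes $\hat\mu(t)=B(t)^{-1}y(t)$, draws $\tilde\mu(t)\sim\mathcal N(\hat\mu(t),v^2B(t)^{-1})$, and pulls the arm that maximizes $b_i(t)^\top\tilde\mu(t)$.

Let $s^c_{t,i}=\|b_i(t)-\bar b(t)\|_{B(t)^{-1}}$. Kim and Paik proved that, with probability at least $1-\delta$,
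$$|(b_i(t)-\bar b(t))^\top(\hat\mu(t)-\mu)|\le C\sqrt{d\log(2t/\delta)}\;s^c_{t,i}\quad\text{for all }i.\tag{3}$$
The proof applies to any policy. With $v\asymp\sqrt{d\log(T/\delta)}$, they deduced
$$R(T)=\tilde O(d^{3/2}\sqrt T).\tag{4}$$
A union bound over arms, as in Agrawal and Goyal (2013), refines (4) to $\tilde O(d\sqrt{T\min\{d,\log N\}})$. In their experiments, $v$ is tuned.

### 3.2 Related work

Krishnamurthy et al. (2018) obtained regret $\tilde O(d\sqrt T)$ under (2) by arm elimination. For fixed arms, Kim, Kim and Oh (2025) obtained $\tilde O(\sqrt{dT\log N})$. Their analysis removes the factor $\sqrt d$ from the estimation error when the action probabilities are fixed in advance.

Hamidi and Bayati (2020) showed that linear TS without variance inflation can have linear regret. From them we take the idea of accumulating many small sampling biases, of the kind studied by Nie et al. (2018). Their examples use a context that sums many coordinates. In ours the contexts are orthogonal, and the summation is performed by the centering. The time scaling in our proof follows the diffusion approach to bandits of Kuang and Wager (2024).

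Khamaru et al. (2021) constructed an adaptive linear design on which every estimator loses a factor $d\log T$ in squared error; see also Lattimore (2023). We borrow their comparison of a zero parameter with a Gaussian prior. Their covariates are built for the purpose and have an adaptively chosen real coordinate. For the ordinary MAB in the linear model, the loss is only logarithmic. Our estimation bound holds for every arm set.

## 4 Lower bounds

### 4.1 Main results

The first theorem concerns the ordinary MAB with a non-adaptive environment.

**Theorem 4.1.** *Let $d=N$ be sufficiently large and $N^{300}\le T\le e^N$. For every $v>0$, there is an instance with fixed, mutually orthogonal contexts, $\nu\equiv0$ and independent errors, on which centered TS has*
$$\mathbb E R(T)\ge N^{3/4}\sqrt T/(\log N)^C.$$
*If $1\le v\le N^{1/4}/(\log N)^C$, there is such an instance with $\mathbb ER(T)\ge cN^3\sqrt T$.*

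On these instances, both linear TS and the method of Kim, Kim and Oh have regret $\tilde O(\sqrt{NT})$. We have not optimized the exponent 300.

When contexts may depend on the history, we obtain a bound that matches (4) and its refinement.

**Theorem 4.2.** *Let $d,N\ge2$ and $T\ge d^5$. For every $v>0$, there is an instance with $\nu\equiv0$ and history-dependent contexts on which centered TS has*
$$\mathbb ER(T)\ge c\,d\sqrt{T\min\{d,\log N\}/\log T}.$$
*For $N=2$, all contexts are among $\mathbf e_1,\dots,\mathbf e_d$, so linear TS satisfies (1) on the same instance.*

One might hope to improve (3) by changing the estimator. The next theorem rules this out.

**Theorem 4.3.** *Let $d$ be sufficiently large. Suppose that a fixed arm set contains $b_0,\dots,b_d$, and that the matrix with rows $(b_i-b_0)^\top$, $1\le i\le d$, has least singular value $\gamma>0$. For every $T\ge d^4/\gamma^2$, there are a policy and an arm $i$ with the following property. For every estimator $\check\mu$ based on the first $T-1$ rounds, some instance of (2) with standard normal errors and a deterministic periodic baseline has*
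$$\mathbb P\Big(|(b_i-\bar b(T))^\top(\check\mu-\mu)|>c\sqrt{d\log d}\;s^c_{T,i}\Big)\ge\frac25.$$

The estimator may depend on the policy. Thus, for polynomial $T$ in this range, (3) is optimal up to a constant as a bound valid for all policies. This includes the arm set $\{0,\mathbf e_1,\dots,\mathbf e_d\}$, for which $\gamma=1$.

Complete proofs are in the Appendix.

### 4.2 A sketch of proof for Theorem 4.1

There are two nearly equal *leaders* and a *crowd* of $n=N-2$ identical inferior arms. We measure means in units of the sampling standard deviation of a crowd arm and ignore logarithms.

A short period of noise gives the crowd arms estimation errors of size $\zeta\approx1/v$, with random signs. An error $\zeta$ changes an arm's probability by a relative amount of order $\zeta$. The crowd arms played just afterwards are therefore overrated by about $\zeta^2$ on average.

By the centered normal equations, a leader inherits the average error of the arms it was compared with. The leader that is played more after the noise thus gains up to $\zeta^2$ over the other. The sampling standard deviation of the difference between the leaders is only $n^{-1/2}$. Hence the balance between them is unstable when $\zeta^2\gg n^{-1/2}$, that is, when $v\ll n^{1/4}$.

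We show that the worse leader wins with constant probability and keeps its lead. For larger $v$, exploring the crowd costs $v\sqrt{nT}$.

## 5 Concluding remarks

Centering preserves the worst-case bounds of linear TS but loses its guarantee on the ordinary MAB. Theorems 4.2 and 4.3 are tight in the senses stated above. Theorem 4.1 is not known to be tight: the exponent of $N$ for optimally tuned centered TS lies between $3/4$ and $1$. Its main construction uses short contexts of two different lengths and noise confined to one time interval. We have not proved it for unit contexts with identically distributed noise.

# Appendix

## A Preliminaries

**Lemma A.1** (Freedman, 1975). *Let $M$ be a martingale started at zero, with increments bounded by $b$ and predictable variation $\langle M\rangle$. Then*
$$\mathbb P(\exists t:|M_t|\ge x,\ \langle M\rangle_t\le w)\le2\exp\{-x^2/(2w+2bx)\}.$$

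**Lemma A.2** (Tropp, 2012). *If $Z_1,\dots,Z_n$ are independent $k\times k$ matrices with $\mathbb EZ_i=I$ and $0\preceq Z_i\preceq bI$, then $\sum_iZ_i\succeq\frac n2I$ with probability at least $1-ke^{-n/(8b)}$.*

The next lemma is the argument behind (3), with the dependence on scale made explicit.

**Lemma A.3.** *Suppose $|\nu(t)|\le\bar\nu$. Under any policy, with probability at least $1-\delta$,*
$$\|\hat\mu(t)-\mu\|_{B(t)}\le C(R+\bar\nu+\|\mu\|_2)\sqrt{d\log(2T/\delta)}\quad\text{for all }t\le T.$$

*Proof.* Fix $\phi\in\mathbb R^d$. Put $w=\phi^\top X_t$ and $U=w\{2\nu(t)+(b_{a(t)}(t)+\bar b(t))^\top\mu\}$. The increment of $\phi^\top\{y-(B-I)\mu\}$ is $2w\eta+U-\mathbb EU$, where expectations are conditional on $\mathcal F_{t-1}$. With $M=2\bar\nu+2\|\mu\|_2$,
$$(U-\mathbb EU)^2+\operatorname{Var}U\le2M^2(w^2+\mathbb Ew^2).$$
Every centered square-integrable $\xi$ satisfies $\mathbb E\exp(\xi-\xi^2/2-\mathbb E\xi^2/2)\le1$ (Bercu and Touati, 2008). Hence
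$$\exp\big[\phi^\top\{y-(B-I)\mu\}-(2R^2+M^2)\,\phi^\top(B-I)\phi\big]$$
is a supermartingale. Gaussian mixing over $\phi$ (Abbasi-Yadkori et al., 2011) and $\det B(t)\le(6T)^d$ give the claim. ∎

## B Proof of Theorem 4.1

### B.1 The main instance

Put $n=N-2$, $L=\log n$ and $\ell=L^A$. In this appendix:

- $\tilde O$ hides a factor $CL^C$ with $C$ independent of $A$;
- $O^*$ hides a factor $C\ell^C$;
- $o(1)$ refers to $n\to\infty$, uniformly in all other variables.

The constant $A$ is fixed large enough that $\ell/L^5$ dominates every factor hidden in $\tilde O$. Define
$$\varepsilon=\ell^{-2},\qquad n\bar\Phi(\Delta)=\varepsilon,\qquad\zeta^2=\ell^2L^{3/2}n^{-1/2},\qquad\sigma^2=\zeta^2L^3/\varepsilon,$$
$$\tau_0=\frac n{\varepsilon L^3},\qquad\tau_1=(1+\varepsilon)\tau_0,\qquad\tau_2=(1+1/L)\tau_0,\qquad\tau_3=n^{10}.$$
Then $\Delta^2=(2+o(1))L$ and $\varepsilon\sqrt{\tau_0}=\ell/\zeta^2$.

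The crowd arms are $j=1,\dots,n$, and the leaders are $+$ and $-$. Let $\Lambda$ be diagonal with $\Lambda_j=1$ and $\Lambda_\pm=n^{-20}$. Put $\lambda=2T/\tau_3$ and
$$b_i=(\lambda\Lambda_i)^{-1/2}\mathbf e_i,\qquad\mu=v\Lambda^{1/2}\theta,\qquad\theta_j=0,\quad\theta_+=\Delta,\quad\theta_-=\Delta+n^{-2}.$$
The best arm is $-$. The norm constraints hold whenever $v\le n$.

Let each round last $2/\lambda$ units of time, so that the horizon is $\tau_3$. We regard $\pi$ as a right-continuous step function of time. An integral without limits runs from $0$ to the current time $\tau$. The expected regret is
$$\mathbb ER(T)=\frac{v\sqrt\lambda}2\,\mathbb E\int_0^{\tau_3}\sum_i\pi_i(\theta_--\theta_i).\tag{5}$$

In the rounds contained in $[\tau_0,\tau_1]$, the errors are independent random signs times $v\sigma/\sqrt2$. In all other rounds they are zero. This is admissible when $v\le1/\sigma$.

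**Proposition B.1.** *If $v\le1/\sigma$, then with probability at least $1/10$ we have $\pi_-\le1/2$ throughout $[\tau_2,\tau_3)$.*

### B.2 Proof of Proposition B.1

**(a) Rescaling.** The algorithm pulls the largest coordinate of $\tilde\theta=\Lambda^{-1/2}\tilde\mu/v$. Let $\mathcal C=\operatorname{diag}(\pi)-\pi\pi^\top$. The precision matrix of $\tilde\theta$, and its product with the mean of $\tilde\theta$, are
$$\Lambda+\frac1\lambda\sum\big\{(\mathbf e_a-\pi)(\mathbf e_a-\pi)^\top+\mathcal C\big\}\qquad\text{and}\qquad\frac2\lambda\sum(\mathbf e_a-\pi)\theta_a+S.$$
The sums run over completed rounds. The term $S=\sigma\sqrt{2/\lambda}\sum\pm(\mathbf e_a-\pi)$ runs over completed noisy rounds. It is a martingale with covariation rate $\sigma^2\mathcal C$ in those rounds, and $\mathbf 1^\top S=0$.

The two scaled sums differ from $\int\mathcal C$ and $\int\mathcal C\theta$ by martingales whose entries have variance $O(LT/\lambda^2)=O(Ln^{-280})$. By Doob's inequality, with probability $1-o(1)$ all these entries stay below $n^{-130}$, and $\|S\|_2\le n$ throughout. Define $K$ and $x$ by
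$$K=\Lambda+\int\mathcal C,\qquad Kx=S-\Lambda\theta.\tag{6}$$
Since $K\succeq n^{-20}I$, the law of $\tilde\theta$ is then within $n^{-50}$ of $\mathcal N(\theta+x,K^{-1})$ in total variation. From now on $\tilde\theta$ has this latter law. We call probabilities of order $n^{-50}$ *negligible*.

For the crowd, write
$$p=\sum_{j\le n}\pi_j,\qquad\bar\pi=p/n,\qquad\pi_j=\bar\pi(1+\delta_j),\qquad u_j=1+\int\pi_j,\qquad u=1+\int\bar\pi.$$
For the leaders, write
$$W_\pm=\int\pi_\pm p,\qquad W=\int\pi_+\pi_-,\qquad m=\frac{\pi_+-\pi_-}{1-p}.$$
Let $s$ be the standard deviation of $\tilde\theta_+-\tilde\theta_-$, and let $z$ be its mean divided by $s$.

Let $\tau^*$ be the first time at which one of the following fails:
$$\max_j|\delta_j|\le\ell\zeta,\qquad u<13,\qquad p\le2\varepsilon\ \text{ if }\tau\ge\tau_0.\tag{7}$$
Up to $\tau^*$, the predictable variation of $S_j$ is at most $4\zeta^2$. That of $S_\pm$ is at most $s_0^2$, where $s_0=\frac12\zeta L^{3/2}\sqrt{\tau_0}$. By Lemma A.1, with probability $1-o(1)$,
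$$\max_j|S_j|\le L\zeta,\qquad|S_\pm|\le Ls_0\qquad(\tau\le\tau^*).\tag{8}$$
We work on these events. Stages (b)–(e) concern $\tau\le\tau^*$ and use (7) only at earlier times. They show that (7) never fails.

**(b) The crowd samples are almost independent.** Let $Q=\int\pi\pi^\top$ and $D=\Lambda+\operatorname{diag}\int\pi$. Then $K=D-Q$ and
$$\phi^\top K\phi=\sum_i\Lambda_i\phi_i^2+\sum_{i<k}Q_{ik}(\phi_i-\phi_k)^2.$$
Minimizing over the crowd coordinates gives $\phi^\top K\phi\ge\phi_\pm^2\sum_jQ_{\pm j}/(1+Q_{\pm j})$. Together with the maximum principle for this weighted graph, we obtain
$$0\le(K^{-1})_{+-}\le(K^{-1})_{\pm\pm}\le C/W_\pm,\qquad1/K_{--}\le s^2\le1/W.\tag{9}$$

By (7), $Q_{jk}\le C/n$ for crowd arms, $Q_{j\pm}\le2W_\pm/n$ and $W_\pm\le12n$. Using $K\succeq\Lambda$ and (9), we get $\|Q\mathbf e_j\|_{K^{-1}}^2\le C/n$. The identity
$$K^{-1}=D^{-1}+D^{-1}(Q+QK^{-1}Q)D^{-1}$$
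therefore gives a representation
$$\tilde\theta_j=Y_j+\rho_j,\qquad Y_j\sim\mathcal N(x_j,1/u_j),\qquad\operatorname{Var}\rho_j\le C/n.$$
The $Y_j$ are independent of each other and of $(\rho,\tilde\theta_+,\tilde\theta_-)$. Outside a negligible event, $\max_j|\rho_j|\le\zeta^2$.

We record a consequence. Suppose that $\max_j|x_j|\le n^{-1/5}$. Suppose also that $|\tilde\theta_\pm-\Delta|\le r$ outside a negligible event, where $\zeta^2\le r\le n^{-1/5}$. Put
$$P_j=\mathbb P(Y_j>\Delta),\qquad\pi_j^\circ=\mathbb P\big(Y_j>\Delta,\ Y_j>Y_k\text{ for all }k\ne j\big).$$
Then $n^{-14}\le P_j\le(1+o(1))\varepsilon/n$ and $\pi_j^\circ=(1-o(1))P_j$. We claim that
$$\pi_j=(1+\tilde O(r))\,\pi_j^\circ,\qquad m=2\Phi(z)-1+\tilde O(r).\tag{10}$$

Up to negligible terms, $\pi_j$ lies between the values of $\pi_j^\circ$ obtained by shifting $Y_j$ by $\pm2r$. Such a shift changes its density on $[-L,L]$ by a factor $1+\tilde O(r)$, and the mass outside this interval is negligible. This proves the first claim.

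Similarly, $\pi_\pm$ lies between $\Phi(\pm z)\mathbb P(\max_jY_j<\Delta-2r)$ and $\Phi(\pm z)\mathbb P(\max_jY_j<\Delta+2r)$. The two probabilities are $1-o(1)$ and differ by $\tilde O(r)$. This proves the second claim.

**(c) Before the noise.** Let $\tau\le\tau_0$. Then $S=0$, so $\|x\|_K\le\|\theta\|_\Lambda\le n^{-9}$ and $|z|\le1/n$.

By (9), each of the three events
$$\{\tilde\theta_\pm\ge\max(\Delta,\tilde\theta_\mp)\},\qquad\{\max(\tilde\theta_+,\tilde\theta_-)\le\Delta\}$$
is a quadrant event for two nonnegatively correlated Gaussians with standardized means $o(1)$. Each thus has probability at least $1/4-o(1)$.

As long as $u-1\le L^{-2}$, we have $P_j=(1+o(1))\varepsilon/n$, and shifting $\Delta$ by $\zeta^2$ does not change this. By (b),
$$\pi_\pm\ge1/5,\qquad p\ge\varepsilon/5,\qquad W_\pm\ge\varepsilon\tau/25.\tag{11}$$
For $\tau\ge\sqrt n$, (9) lets us apply (10) with $r=O^*(\tau^{-1/2})$. This gives $p=(1+o(1))\varepsilon$ and $|m|=O^*(\tau^{-1/2})$. Hence $u-1\le2L^{-3}$, so the proviso on $u$ always holds. Moreover,
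$$\int_0^{\tau_0}|m|=O^*(\sqrt n).\tag{12}$$

Now fix crowd arms $j,k$, and condition on everything except $Y_j,Y_k$. Swapping $\tilde\theta_j$ and $\tilde\theta_k$ changes their joint log-density on $[-L,L]^2$ by $O(L^2|u_j-u_k|+L\zeta^2)=o(1)$. Thus
$$|\pi_j-\pi_k|\le C\bar\pi\,(L^2|u_j-u_k|+L\zeta^2).$$
Since $\int\bar\pi\le2L^{-3}$, Gronwall's inequality gives
$$|u_j-u|\le\zeta^2,\qquad\delta_j=\tilde O(\zeta^2)\qquad(\tau\le\tau_0).\tag{13}$$
In particular, $\tau^*>\tau_0$.

**(d) The estimation errors.** Let $\tau\ge\tau_0$, so that $W_\pm\ge cn/L^3$. By (6), (8) and (9), $\|x\|_K\le2L\zeta\sqrt n$. Hence $n^{-1}\sum_j|x_j|\le2L\zeta$ and $|x_\pm|\le1$. Summing all rows of (6) gives $|\sum_jx_j|\le n^{-19}$.

For $\tau'<\tau$, let
$$F(\tau')=\frac1n\sum_j\{1+\delta_j(\tau')\}\,x_j(\tau).$$
This is the present error of the crowd, averaged with the probabilities used at time $\tau'$. It satisfies
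$$|F(\tau')|\le2L\zeta\max_j|\delta_j(\tau')|+n^{-19}=O^*(\zeta^2).\tag{14}$$
Put $\langle F\rangle_\pm=W_\pm^{-1}\int\pi_\pm pF$. The leaders' rows of (6) read
$$x_\pm+\frac W{W_\pm}(x_\pm-x_\mp)=\frac{S_\pm}{W_\pm}+\langle F\rangle_\pm+O(n^{-19}).\tag{15}$$
Applying (15) to the leader with the larger $|x_\pm|$ shows that $x_\pm=O^*(\zeta^2)$.

A crowd row reads $u_jx_j=S_j+\int\pi_j\{pF+\pi_+x_+(\tau)+\pi_-x_-(\tau)\}$. Since $|u_j-u|\le12\ell\zeta$, it gives
$$x_j=S_j/u+O^*(\zeta^2).\tag{16}$$
Therefore (10) holds from time $\tau_0$ on with $r=O^*(\zeta^2)$.

**(e) Overrated crowd arms are played more.** Put $U_j=S_j-\frac\Delta2(u_j-u)$. By (16),
$$(\Delta-x_j)\sqrt{u_j}=\Delta\sqrt u-U_j/\sqrt u+O^*(\zeta^2).$$
A Taylor expansion gives
$$P_j=\bar\Phi(\Delta\sqrt u)\{1+hU_j+O^*(\zeta^2)\},\qquad h=\frac{\Phi'(\Delta\sqrt u)}{\sqrt u\,\bar\Phi(\Delta\sqrt u)}=(1+o(1))\Delta.$$

Let $\Psi(w)=\mathbb P(\max_kY_k>w)$, which is at most $2\varepsilon$ for $w\ge\Delta$. Then
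$$1-\pi_j^\circ/P_j=\mathbb E[\Psi(Y_j)\mid Y_j>\Delta]+O(1/n).$$
The densities of any two $Y_j$ have ratio $1+\tilde O(\ell\zeta)$ on $[-L,L]$. So the right side varies with $j$ by only $\tilde O(\varepsilon\ell\zeta)=\tilde O(\zeta/\ell)$. Also, $n^{-1}\sum_jU_j=-(S_++S_-)/n=O^*(\zeta^3)$. With (10), we conclude that
$$\bar\pi=(1+o(1))\bar\Phi(\Delta\sqrt u),\qquad\delta_j=hU_j+\tilde O(\zeta/\ell).\tag{17}$$

On $[\tau_0,\tau_1]$, (7) and (13) give $|u_j-u|=O(\zeta/\ell)$. Hence $U_j=S_j+\tilde O(\zeta/\ell)$ there.

After $\tau_1$, $S$ is constant and $\dot U_j=-\frac\Delta2\bar\pi\delta_j$. Substitute (17), solve the resulting linear equation, and use $\int\bar\pi\le12$. This gives
$$\delta_j=\alpha S_j+\tilde O(\zeta/\ell),\qquad\alpha(\tau)=h(\tau)\exp\Big(-\frac\Delta2\int_{\tau_1}^\tau h\bar\pi\Big)\in(0,2\Delta].\tag{18}$$
On $[\tau_0,\tau_2]$ we have $u-1=O(L^{-3})$, so $p=(1+o(1))\varepsilon$. On $[\tau_1,\tau_2]$ we also have $\alpha=(1+o(1))\Delta$.

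We have shown that $\delta_j=\tilde O(\zeta)$ and $p\le(1+o(1))\varepsilon$ for $\tau_0\le\tau\le\tau^*$. When $u\ge12$, (17) gives $\dot u\le n^{-11}$, so $u$ cannot reach 13 by time $\tau_3$. Hence (7) never fails.

At time $\tau_1$, the compensator of $\sum_jS_j^2$ equals $(1+o(1))\sigma^2\varepsilon(\tau_1-\tau_0)=(1+o(1))n\zeta^2$. Its martingale part has predictable variation $\tilde O(n\zeta^4)$ by (8). Thus, with probability $1-o(1)$,
$$V:=\frac1n\sum_jS_j(\tau_1)^2=(1+o(1))\zeta^2.$$
Combining (13), (14), (16) and (18),
$$F(\tau')=\begin{cases}O^*(\zeta^3),&\tau'\le\tau_0,\\ \tilde O(\zeta^2),&\tau_0<\tau'<\tau_1,\\ \alpha(\tau')V/u(\tau)+\tilde O(\zeta^2/\ell),&\tau'\ge\tau_1.\end{cases}\tag{19}$$

**(f) The balance between the leaders is unstable.** On $[\tau_0,\tau_2]$ we have $W_\pm\asymp\varepsilon\tau_0$, $W\asymp\tau_0$ and $s\asymp\tau_0^{-1/2}$. Subtracting the two equations (15) gives
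$$z=\Gamma\Big(\frac{S_+}{W_+}-\frac{S_-}{W_-}+\langle F\rangle_+-\langle F\rangle_-\Big)+O(1/n),\tag{20}$$
where
$$\Gamma=\frac1{s\,(1+W/W_++W/W_-)}\asymp\varepsilon\sqrt{\tau_0}=\frac\ell{\zeta^2}.$$
Note that $\Gamma s_0/W_\pm\asymp\zeta L^{3/2}$.

Let $\langle\cdot\rangle$ denote the average over $[0,\tau]$ with weight $p(1-p)$. Its density is $O^*(1/n)$ everywhere and is of order $1/\tau_0$ after time $\sqrt n$. Since $\pi_\pm=(1-p)(1\pm m)/2$,
$$\langle F\rangle_+-\langle F\rangle_-=\frac{2\big\langle m\,(F-\langle F\rangle)\big\rangle}{1-\langle m\rangle^2}.\tag{21}$$
By (12) and $\tau_2-\tau_0=\tau_0/L$, the denominator is $1-o(1)$.

Split the numerator of (21) by time. By (12) and (19), the interval $[0,\tau_0]$ contributes $O^*(n^{-1/2})=o(\zeta)$ to $z$. The interval $[\tau_0,\tau_1]$ contributes at most $\tilde O(1/\ell)\,m^*$, where $m^*=\sup_{[\tau_0,\tau_1]}|m|$. By (8), (10) and (20),
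$$m^*\le\tilde O(\zeta)+\tilde O(1/\ell)\,m^*.$$
Hence $m^*=\tilde O(\zeta)$, and this second contribution is also $o(\zeta)$.

In particular, $\pi_\pm=1/2+o(1)$ during the noise. The predictable variation of $S_+/s_0$ therefore tends to 1 in probability, and its jumps tend to 0. By the martingale central limit theorem, $S_+(\tau_1)/s_0$ is asymptotically standard normal. The predictable variation of $(S_++S_-)/s_0$ is $O(\varepsilon)$. Consequently,
$$S_+(\tau_1)\ge s_0,\qquad S_-(\tau_1)\le0\tag{22}$$
holds with probability $\bar\Phi(1)-o(1)>0.15$. Assume (22) from now on.

For $\tau\in[\tau_1,\tau_2]$, (19) gives $\langle F\rangle=o(\zeta^2)$ and $F-\langle F\rangle\ge\zeta^2$ on $[\tau_1,\tau)$. By (10), $z\ge\zeta/2$ implies $m\ge c\min(z,1)$. So, as long as $z\ge\zeta/2$ on $[\tau_1,\tau)$, equations (20)–(22) give
$$z(\tau)\ge\zeta+\frac{c\ell}{\tau_0}\int_{\tau_1}^\tau\min(z,1).$$
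Since $z$ is continuous after $\tau_1$, this holds on all of $[\tau_1,\tau_2]$. The right side grows at least exponentially until it reaches 1, and at least linearly afterwards. Therefore
$$z\ge L\quad\text{on }[\tau_1',\tau_2],\qquad\tau_1'=\tau_1+CL\tau_0/\ell.$$

**(g) The lead persists.** Let $\tau\ge\tau_2$, and suppose that $z\ge L$ on $[\tau_1',\tau)$. Then $\pi_-$ is negligible on this interval. Hence $W$, $W_-$ and $K_{--}$ have changed by $O(n^{-40})$ since $\tau_1'$. As $W_+$ only increases, (20) still holds with $\Gamma\asymp\ell/\zeta^2$.

Only a fraction $\tilde O(1/\ell)$ of $W_-$ was collected after $\tau_0$. By (19),
$$\langle F\rangle_-=\tilde O(\zeta^2/\ell).$$
The interval $[\tau_1',\tau_2]$ contributes at least $cn/L^4$ to $W_+\le12n$, and $\alpha V/u(\tau)\ge\zeta^2$ there. Since $\alpha>0$ at all times after $\tau_1$, (19) gives
$$\langle F\rangle_+\ge c\zeta^2/L^4-\tilde O(\zeta^2/\ell).$$
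By (20) and (22), $z(\tau)\ge c\ell/L^4-\tilde O(1)\ge2L$. By continuity, $z\ge L$ up to time $\tau_3$, so $\pi_-$ remains negligible. ∎

### B.3 Completion of the proof

We consider four ranges of $v$.

*Case $n^{-2}\le v\le1/\sigma$.* Every suboptimal arm has $\theta_--\theta_i\ge n^{-2}$. Proposition B.1 and (5) give
$$\mathbb ER(T)\ge cv\sqrt{T\tau_3}\,n^{-2}=cvn^3\sqrt T.$$
Since $1/\sigma=n^{1/4}\ell^{-2}L^{-9/4}$, this also proves the second assertion of the theorem.

*Case $1/\sigma<v\le n$.* Use the same instance with $\lambda=2T/\tau_0$, so that the horizon is $\tau_0$ and there is no noise. Stages (a)–(c) apply unchanged. By (11) and the analogue of (5),
$$\mathbb ER(T)\ge cv\varepsilon\sqrt{\tau_0T}\ge n^{3/4}\sqrt T/L^C.$$

*Case $v>n$.* Take $b_i=\mathbf e_i$, no noise, and $\mu=g\mathbf e_1$ with $g=n/(4\sqrt T)$. Since $B\succeq\sum X_kX_k^\top$ and all rewards lie in $[0,g]$,
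$$\|\hat\mu\|_B=\|y\|_{B^{-1}}\le2g\sqrt T\le v/2.$$
Arm 1 thus beats arm 2 with probability at most $\Phi(1/2)$. Hence $\mathbb ER(T)\ge cn\sqrt T$.

*Case $v<n^{-2}$.* Take $b_i=\mathbf e_i$ and $\mu=\mathbf e_1$. Let the error be a random sign in round 1 and zero afterwards. With probability at least $1/4$, round 1 pulls an arm $a\ne1$ with reward 1. Then $\hat\mu(2)=\mathbf e_a-\mathbf 1/N$.

While arm $a$ leads by at least $1/2$, another arm is pulled with probability at most $Ne^{-1/(16v^2)}\le T^{-3}$. A pull of $a$ leaves $y$ unchanged and changes $B$ by $O(T^{-3})$. So, with conditional probability $1-o(1)$, arm $a$ is pulled in every round. Hence $\mathbb ER(T)\ge cT$. ∎

## C Proof of Theorem 4.2

Put $n=\lfloor d/2\rfloor$ and $v_0=\sqrt{n/(48\log T)}$. For $j\le n$, let $f_j=\mathbf e_j$, $g_j=\mathbf e_{n+j}$ and $z_j=f_j-g_j$. When we offer fewer than $N$ distinct contexts, the remaining arms are copies.

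**(a) Small $v$.** Let $v\le v_0$ and $\mu=g_1/n$. Context $g_1$ always returns a Bernoulli$(1/n)$ reward. Every other context returns a random sign in the first $n$ rounds and 0 afterwards.

In round $j\le n$, offer $f_j$ and $g_j$. This adds $\frac12z_jz_j^\top$ to $B$. Call $j$ *good* if the round adds $z_j$ to $y$. With probability at least $1/8$, index 1 is good and at least $n/2$ indices are good. A good index has $f_j^\top\hat\mu=1/2$ and $g_j^\top\hat\mu=-1/2$.

For each good $j\ge2$, next offer the pair $f_1,f_j$ and then the pair $g_1,g_j$. With probability at least $1/e$, all these rewards are 0. Each offered pair is then tied under $\hat\mu$. Its round adds $\frac12ww^\top$ to $B$, where $w$ is the difference of the pair, and leaves $y$ and $\hat\mu$ unchanged.

Now $f_1$ and $g_1$ are joined by at least $n/2$ edge-disjoint paths, each with at most three edges of weight $1/2$. By the Cauchy–Schwarz inequality, $\phi^\top B\phi\ge n(\phi^\top z_1)^2/12$ for all $\phi$. Thus
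$$s^2:=\|z_1\|_{B^{-1}}^2\le\min(2,12/n),\qquad z_1^\top\hat\mu=1.$$

Offer $f_1$ and $g_1$ in all remaining rounds. If $g_1$ has probability $q$, a pull of $f_1$ adds $qz_1z_1^\top$ to $B$ and leaves $y$ unchanged. While these $q$ sum to some $\bar q\le1/2$, the next one equals
$$\bar\Phi\Big(\frac1{vs\sqrt{1+\bar qs^2}}\Big)\le\frac12e^{-n/(48v^2)}\le\frac1{2T}.$$
By induction, $g_1$ is never pulled again with probability at least $1/2$. Hence $\mathbb ER(T)\ge cT/d\ge cd^{3/2}\sqrt T$.

**(b) Large $v$.** Let $v>v_0$ and $k=\min(n,\lfloor\log_2N\rfloor)$. Cycle through $\lfloor n/k\rfloor$ disjoint blocks of $k$ indices. For the current block, offer all $2^k$ contexts $k^{-1/2}\sum_jw_j$ with $w_j\in\{f_j,g_j\}$. Use no noise, and take $\mu=\beta\sum_jf_j$ with $\beta=v_0\sqrt{n/T}$.

Since $T\ge d^5$, we have $\|\mu\|_2\le1$. Lemma A.3 with $R=\bar\nu=0$ gives $\|\hat\mu(t)-\mu\|_{B(t)}\le Cv_0$ with probability at least $1/2$. Also,
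$$\|z_j\|_{B^{-1}}^{-2}\le f_j^\top Bf_j\le CT/n.$$
On that event, $z_j^\top\hat\mu\le Cv\|z_j\|_{B^{-1}}$. Each of the $k$ choices is therefore wrong with probability at least $c$, at a cost of $\beta/\sqrt k$. Hence
$$\mathbb ER(T)\ge cT\beta\sqrt k=cv_0\sqrt{nkT}.\qquad∎$$

## D Proof of Theorem 4.3

The policy compares each unknown arm only with a reference arm whose mean is close to the unknown arm's posterior mean. A baseline can imitate all such comparisons, although together they make $s^c_{T,i}$ small.

**(a) The policy.** Put $n=\lfloor d/2\rfloor$, $m=\lfloor(\log_2n)/20\rfloor$, $H=\lceil\log n\rceil$, and
$$J=8m,\quad K=4^{J+1},\quad h=2^{-19m},\quad w=2^{-14m},\quad\lambda=\lceil16H^2d/\gamma^2\rceil,\quad\sigma=\lambda^{-1/2}.$$
Partition $[-H,H)$ into dyadic cells of length $h$, except that $[0,w)$ and $[1-w,1)$ are single cells. Let $q(x)$ be the left endpoint of the cell containing $x$, and let $\mathcal X$ be the set of these endpoints. For large $d$, $|\mathcal X|\le2H/h\le n$.

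Among $b_0,\dots,b_d$, choose $n$ *trial arms* and a separate *reference arm* $b_{[x]}$ for each $x\in\mathcal X$. Let $\xi(t)$ cycle through $\mathcal X$.

If trial arm $i$ has been pulled $u-\lambda$ times with total reward $Y$, its *score* is $x_{i,u}=Y/(\sigma u)$. The policy treats the trial arms in turn, each until $u=K\lambda$:

- If the current trial arm has $q(x_{i,u})=\xi(t)$, toss a fair coin between it and $b_{[\xi(t)]}$.
- In every other case, pull $b_{[\xi(t)]}$.
- In round $T$, toss a fair coin between $b_{[0]}$ and $b_{[1-w]}$ instead.

The arm in the theorem is $b_{[1-w]}$. Its centered context in round $T$ is $z/2$, where $z=b_{[1-w]}-b_{[0]}$.

**(b) Two laws for the data.** Under $\mathbb P_0$, let $\mu=0$ and $\nu(t)=\sigma\xi(t)$.

Under $\mathbb P_1$, the trial arms have independent $\mathcal N(0,\sigma^2)$ means, arm $b_{[x]}$ has mean $\sigma x$, and the rest of $b_0,\dots,b_d$ have mean 0. These means determine a parameter $\mu$ and a constant baseline $\nu$. With probability $1-o(1)$, all the means lie in $[-\sigma H,\sigma H]$. Then $\|\mu\|_2\le2\sigma H\sqrt d/\gamma\le1/2$, and $|\nu|\le1$ because $\gamma\le2$. So (2) holds.

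Under $\mathbb P_1$, draw the rewards of each trial arm in advance. The posterior mean of arm $i$ is $\sigma x_{i,u}$. The scores of different arms are independent Gaussian martingales with variance $1-\lambda/u$. With probability $1-o(1)$, they all stay in $[-H,H)$, and the policy finishes all trial arms within $3nK\lambda|\mathcal X|<T$ rounds.

The predictive laws under $\mathbb P_1$ and $\mathbb P_0$ differ only when a trial arm is pulled. They are then $\mathcal N(\sigma x,1+1/u)$ and $\mathcal N(\sigma q(x),1)$, where $x$ is the score. Their Kullback–Leibler divergence is at most
$$\frac{(x-q(x))^2}{2\lambda}+\frac1{4u^2}.$$
For $u\ge2\lambda$ the score has density at most 1, so it lies in a wide cell with probability at most $2w$. The chain rule gives
$$\mathrm{KL}(\mathbb P_1,\mathbb P_0)\le\frac n2\big(Kh^2+2Kw^3+w^2+1/\lambda\big)=o(1).\tag{23}$$

**(c) Two deterministic inequalities.** Let $g$ be constant on cells. For $1\le j\le J$, define
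$$D_j=\{(x,x')\in[0,1)^2:|x-x'|\le2^{1-j}\},\qquad\mathcal E_j=8^j\iint_{D_j}(g(x)-g(x'))^2,$$
and let $\mathcal E=\sum_j\mathcal E_j$. We claim that
$$(g(1-w)-g(0))^2\le C\mathcal E/J,\tag{24}$$
$$(g(x)-g(x'))^2\le C(2^{-j}+4^{-J}/h)\,\mathcal E\quad\text{on }D_j.\tag{25}$$

If $I\times I'\subset D_j$, Jensen's inequality bounds the squared difference between the averages of $g$ on $I$ and $I'$ by $8^{-j}\mathcal E_j/(|I||I'|)$. Let $g_j(x)$ be the average of $g$ over the dyadic interval of length $2^{-j}$ that contains $x$. Telescoping from level $j$ down to the cell of $x$, whose length we call $h_x$, gives
$$|g(x)-g_j(x)|\le C\big(2^{-j/2}+2^{-J}h_x^{-1/2}\big)\sqrt{\mathcal E}.\tag{26}$$

The squared differences between adjacent level-$j$ averages sum to at most $2^{-j}\mathcal E_j$. Together with (26), this proves (25). By the Cauchy–Schwarz inequality, it also gives $(g_j(1-w)-g_j(0))^2\le\mathcal E_j$. Choose $j>J/2$ with $\mathcal E_j\le2\mathcal E/J$. Since $4^{-J}/w=2^{-2m}$, (26) now proves (24).

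**(d) The centered width is small.** Define the independent, identically distributed quadratic forms
$$Z_i(g)=\frac1\lambda\sum_{j=1}^J\ \sum_{4^j\lambda\le u<2\cdot4^j\lambda}\big(g(x_{i,u})-g(x_{i,u'})\big)^2\,\mathbf 1\{(x_{i,u},x_{i,u'})\in D_j\},$$
where $u'=u+2\cdot4^j\lambda$.

In each term, $x_{i,u}$ has variance in $[3/4,1]$. The independent increment $x_{i,u'}-x_{i,u}$ has variance in $[4^{-j-1},4^{-j}]$. The pair thus has density at least $c2^j$ on $D_j$, which gives $\mathbb EZ_i(g)\ge c\mathcal E$. By (25),
$$Z_i(g)\le C(2^J+1/h)\,\mathcal E\le(C/h)\,\mathbb EZ_i(g).$$
The forms act on a space of dimension at most $1/h$, and $nh\ge2^m$. Apply Lemma A.2 on the range of $\mathbb EZ_i$. With probability $1-o(1)$,
$$\sum_iZ_i(g)\ge cn\mathcal E\quad\text{for all }g.$$

For $\phi\in\mathbb R^d$, take $g(x)=\phi^\top b_{[q(x)]}$. Each coin toss between contexts $b$ and $b'$ adds $\frac12(b-b')(b-b')^\top$ to $B$. The pairs $\{u,u'\}$ above are disjoint. Hence, if the policy finishes,
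$$\phi^\top B(T)\phi\ge\frac12\sum_i\sum_{\lambda\le u<K\lambda}\big(\phi^\top b_i-g(x_{i,u})\big)^2\ge\frac\lambda4\sum_iZ_i(g)\ge c\lambda nJ(\phi^\top z)^2,$$
where the last step uses (24). The observable event
$$G=\big\{\|z\|_{B(T)^{-1}}\le C\sigma/\sqrt{nJ}\big\}$$
therefore has $\mathbb P_1(G)=1-o(1)$.

**(e) Conclusion.** We have $z^\top\mu=0$ under $\mathbb P_0$ and $z^\top\mu=(1-w)\sigma\ge\sigma/2$ under $\mathbb P_1$. Let $E=\{z^\top\check\mu\ge\sigma/4\}$. By (23) and Pinsker's inequality,
$$\mathbb P_0(E\cap G)+\mathbb P_1(E^c\cap G)\ge1-o(1).$$
Discard the $o(1)$ prior mass that violates (2). Some admissible instance then has, with probability at least $2/5$,
$$|z^\top(\check\mu-\mu)|\ge\sigma/4\ge c\sqrt{nJ}\,\|z\|_{B(T)^{-1}}.$$
Since $nJ\asymp d\log d$, the theorem follows. ∎
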